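\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}

\title{Gradient Descent and the Minimum Norm Solution in Wide ReLU Networks: Optimal Rates and the Exact Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent (GD) on a wide ReLU network with one hidden layer stops near the minimum norm solution of the linearized network. We determine how near. For $n$ samples with bounded labels, smallest kernel eigenvalue $\lambda$ and polynomially large width $m$, the distance is $\tilde O(n^{3/4}\lambda^{-3/2}m^{-1/4})$ in both discrete and continuous time. A matching lower bound shows that all three exponents are optimal. For every fixed data set we also find the exact limit of $m^{1/4}$ times the distance under GD, and show that it is almost surely positive when the step size is below the inverse of the largest kernel eigenvalue. The upper bound rests on a dimension-free trace inequality for ReLU gradient features. The limit is given by a scalar recursion for the neurons that start near an activation boundary.
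\end{abstract}

\section{Introduction}
An overparametrized network can fit its training data in infinitely many ways, and the training algorithm selects one of them. In the neural tangent kernel (NTK) regime \cite{jacot,du} there is a natural candidate for the selected point: the weight vector $w_L^*$ closest to the initialization among those for which the \emph{linearized} network fits the data. Satpathi and Srikant \cite{ss} proved that a shallow ReLU network of width $m$ ends within $O(m^{-1/4})$ of $w_L^*$ under gradient flow, and within $O(m^{-1/8})$ under GD. The hidden factors are polynomials in the sample size $n$ and in the inverse of the smallest NTK eigenvalue $\lambda$.

Here we find the true size of this distance. We give upper and lower bounds that agree in $m$, $n$ and $\lambda$ up to logarithms, and we compute the leading term for GD on each data set. The distance turns out to be produced by about $\sqrt m$ neurons, each of which lies close to the activation boundary of a single training input.

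\subsection{Related work}
\begin{itemize}
\item \textbf{Distance to the linearized model:} The closest work is \cite{ss}. As an upper bound for GD, the exponent $1/4$ is implicit in the proof of \cite[Lemma 5.3]{arora}, where an error $\mathrm{poly}(n,1/\lambda,1/\delta)\,m^{-1/4}$ appears. It also appears for predictions in \cite{ks}. Our contribution is the optimal dependence on $n$ and $\lambda$, the lower bounds and the exact limit. We know of no earlier lower bound on this distance for wide ReLU networks. For smooth models, see \cite{chizat,lee} for linearization bounds and \cite{boix} for their tightness in the training horizon.
\item \textbf{Convergence of the training loss:} The method of bounding activation changes by counting small initial preactivations is used in \cite{du}, and we use it as a first step. For the model studied here and arbitrary data, the width $n^6/\lambda^4$ of \cite{du} was reduced to $\tilde O(n^4/\lambda^4)$ in \cite{song}; see also \cite{oymak}. Our bounds start at width $\tilde O(n^3/\lambda^4)$. Smaller widths suffice for zero loss under other scalings or for random data \cite{nguyen,munteanu,razborov}.
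\item \textbf{Implicit regularization:} Jin and Mont\'ufar \cite{jin} describe the function selected by GD in the wide limit. Lai et al.\ \cite{lai} compare the GD limit with the minimum norm solution for models with one or two ReLUs on high-dimensional data, and obtain matching upper and lower bounds in that setting.
\item \textbf{Activation boundaries:} Williams et al.\ \cite{williams} observed for univariate networks that the boundaries defined by the samples can attract or repel neurons. Our lower bounds quantify this effect. Upper bounds on the number of activation changes when only biases are trained are given in \cite{cm}.
\end{itemize}

\section{Problem Statement and Contribution}
The network and its linearization at $w(0)$ are
\[
f(x,w)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(w_j^\top x),\qquad
f_L(x,w)=\frac1{\sqrt m}\sum_{j=1}^m a_j\ind\{w_j(0)^\top x\ge0\}\,w_j^\top x,
\]
where $x,w_j\in\R^p$ and $\sigma(z)=\max(z,0)$. The signs $a_j$ stay fixed, and $w$ is trained on the loss $\frac12\sum_{i=1}^n(y_i-f(x_i,w))^2$. The minimum norm solution is
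\[
w_L^*=\arg\min\{\|w-w(0)\|:\ f_L(x_i,w)=y_i\text{ for all }i\}.
\]

We take the inputs to be unit vectors. This covers the setting of \cite{ss}, whose inputs have the form $(x,1)$ with $\|x\|=\sqrt d$. Indeed, dividing those inputs and the labels by $\sqrt{d+1}$, and multiplying the step size by $d+1$, leaves the iterates and $w_L^*$ unchanged. We call the resulting unit vectors \emph{lifted inputs}.

Let $w^*$ be the limit of training, and let $\lambda$ and $\Lambda$ be the extreme eigenvalues of the NTK matrix. Our results are as follows.
\begin{itemize}
\item We sharpen both weight bounds of \cite{ss} (Theorems~\ref{th:flow} and~\ref{th:gd}). The table compares the results for bounded labels and constant failure probability, omitting logarithms. Our dependence on the failure probability is polylogarithmic, where that of \cite{ss} is polynomial.
\begin{center}
\begin{tabular}{llll}
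\hline
 & width & step size & $\|w^*-w_L^*\|$\\ \hline
\cite{ss}, flow & $n^6/\lambda^4$ & & $n^{5/2}\lambda^{-5/2}m^{-1/4}$\\
\cite{ss}, GD & $n^{10}/\lambda^{10}$ & $\lambda/n^2$ & $n^{3/2}\lambda^{-3/2}m^{-1/8}$\\
here, both & $n^3/\lambda^4$ & $1/\Lambda$ & $n^{3/4}\lambda^{-3/2}m^{-1/4}+n^2\lambda^{-5/2}m^{-1/2}$\\
here, both & $n^5/\lambda^4$ & $1/\Lambda$ & $n^{3/4}\lambda^{-3/2}m^{-1/4}$\\ \hline
\end{tabular}
\end{center}
\item For every data set we find the limit of $\sqrt m\|w^*-w_L^*\|^2$ under GD, and show that it is positive for step sizes below $1/\Lambda$ (Theorem~\ref{th:limit}). For gradient flow, the order $m^{-1/4}$ is exact for all lifted inputs (Theorem~\ref{th:flowlow}).
\item We construct data on which the distance is at least a constant times $n^{3/4}\lambda^{-3/2}m^{-1/4}$ (Theorem~\ref{th:worst}).
\end{itemize}
Sections~\ref{sec:flow} and~\ref{sec:gd} state the upper bounds, and Section~\ref{sec:low} states the limit and the lower bounds. All proofs are in the appendices.

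\subsection{Notation}
Let $X=[x_1\cdots x_n]$, $G=X^\top X$, $Y=(y_i)_i$ and $f_0=(f(x_i,w(0)))_i$. The residual is $r(t)=(y_i-f(x_i,w(t)))_i$. Put $z_{ij}=x_i^\top w_j(0)$ and $s_{ij}=\ind\{z_{ij}\ge0\}$. For an array $\chi\in\R^{n\times m}$ of \emph{gates}, $J[\chi]$ is the $mp\times n$ matrix whose $i$th column has blocks $m^{-1/2}a_j\chi_{ij}x_i$. Let $J_0=J[s]$, $H_0=J_0^\top J_0$ and $H=\E H_0$, so that
\[
H_{il}=G_{il}\,\frac{\pi-\arccos G_{il}}{2\pi},\qquad w_L^*=w(0)+J_0H_0^{-1}r(0)\quad\text{if $H_0$ is invertible}.
\]
We write $\lambda=\lambda_{\min}(H)$, $\Lambda=\lambda_{\max}(H)$ and $\ell=\log(n/(\lambda\delta))$, where $\delta\in(0,1)$ is the failure probability. The set $\partial\sigma(z)$ is $\{0\}$, $[0,1]$ or $\{1\}$ according as $z<0$, $z=0$ or $z>0$. Norms are Euclidean or operator norms. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

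\subsection{Assumptions}
\begin{itemize}
\item There are $n\ge2$ inputs, with $\|x_i\|=1$ and $x_i\ne\pm x_l$ for $i\neq l$.
\item The $w_j(0)\sim\mathcal N(0,I_p)$ and the uniform signs $a_j$ are all independent.
\end{itemize}
An initialization of variance $\kappa^2$ reduces to this one on dividing $w$ and $Y$ by $\kappa$. The first assumption gives $\lambda>0$ \cite[Theorem 3.1]{du}. Since $H_{ii}=1/2$, we have $\lambda\le1/2\le\Lambda\le n/2$.

For $v\in\R^n$ and $g\in\R^p$ define
\[
F_v(g)=\sum_{l}v_l\,\ind\{x_l^\top g\ge0\}\,x_l .
\]
Block $j$ of $J_0v$ is $m^{-1/2}a_jF_v(w_j(0))$, and $\E\|F_v(g)\|^2=v^\top Hv$ for a standard Gaussian $g$. Part (c) of the next lemma bounds the same second moment on a hyperplane.

\begin{lemma}\label{lem:trace}
Let $\gamma$ be the standard normal density.
\begin{enumerate}
\item[(a)] $\|X\|\le2\sqrt\Lambda$.
\item[(b)] For each $i$, the set $\mathcal N_i=\{l:1-G_{il}^2<\lambda^2/9\}$ has at most two elements.
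\item[(c)] (Trace inequality.) For all $i$, all $t\in\R$ and all $v\in\R^n$,
\[
\gamma(t)\,\E\big[\|F_v(g)\|^2\,\big|\,x_i^\top g=t\big]\le C\log^2(n/\lambda)\,\frac{v^\top Hv}{\lambda}.
\]
\end{enumerate}
\end{lemma}
The pointwise bound $\|F_v\|\le\|X\|\|v\|$ would give (c) with $\Lambda$ in place of the logarithm, and $\Lambda$ can be of order $n$.

\section{Continuous-Time Gradient Descent Algorithm}\label{sec:flow}
A \emph{gradient flow} is a locally absolutely continuous path, started at $w(0)$, such that for almost every $t\ge0$
\[
\dot w(t)=J[\chi(t)]\,r(t),\qquad \chi_{ij}(t)\in\partial\sigma(x_i^\top w_j(t)),
\]
with $\chi$ measurable. Such paths exist by the standard theory of differential inclusions \cite{filippov}, but they need not be unique.

\subsection{Bound on $\|w-w_L^*\|$}
For a number $B\ge1$ define
\[
\Delta_m(B)=\ell^2\left(\frac{(B^2/\lambda)^{3/4}}{m^{1/4}}+\frac{\sqrt{n\Lambda}\,B^2}{\lambda^{3/2}\,m^{1/2}}\right).
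\]
With $C_1$ a sufficiently large absolute constant, our width condition is
\begin{equation}\label{eq:width}
m\ge C_1\,\ell^4\,n\Lambda B^2/\lambda^3 .
\end{equation}

\begin{theorem}\label{th:flow}
Fix $B\ge1$ and assume \eqref{eq:width}. With probability at least $1-\delta$, the matrix $H_0$ is invertible and the following holds. If $\|w(0)-w_L^*\|\le B$, then every gradient flow converges to a point $w^*$ of zero loss, and for all $t\ge0$
\[
\|w(t)-w_L^*\|\le e^{-\lambda t/2}\|w(0)-w_L^*\|+C\Delta_m(B).
\]
\end{theorem}

\noindent\textbf{Proof Idea:} We ignore logarithms and lower-order terms. The integrated residual has size $A\approx B/\sqrt\lambda$. If a fraction $q$ of the gates of each input change, the weights stay within $A\sqrt q$ of the linearized trajectory. A neuron can move by as much as $A\sqrt{\Lambda/m}$, which gives a first bound on $q$. The trace inequality shows that most neurons near a boundary move by only $A/\sqrt m$. Hence $q\lesssim A/\sqrt m$, and the distance is at most about $A^{3/2}m^{-1/4}$. The proof is in Appendix~\ref{app:upper}.

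\section{Discrete-Time Gradient Descent Algorithm}\label{sec:gd}
GD with step size $\eta$ is the recursion
\[
w(k+1)=w(k)+\eta J[\chi(k)]\,r(k),\qquad\chi_{ij}(k)=\ind\{x_i^\top w_j(k)\ge0\}.
\]

\subsection{Bound on $\|w-w_L^*\|$ for Gradient Descent}
The same width and the same error term work for all step sizes up to $1/\Lambda$.

\begin{theorem}\label{th:gd}
Fix $B\ge1$ and $0<\eta\le1/\Lambda$, and assume \eqref{eq:width}. With probability at least $1-\delta$, the matrix $H_0$ is invertible and the following holds. If $\|w(0)-w_L^*\|\le B$, then $w(k)$ converges to a point $w^*$ of zero loss, and for all $k\ge0$
\[
\|w(k)-w_L^*\|\le\Big(1-\frac{\eta\lambda}2\Big)^{k}\|w(0)-w_L^*\|+C\Delta_m(B).
\]
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $|y_i|\le1$ for all $i$ and that $m\ge C\ell^5n^3/\lambda^4$. For gradient flow, and for GD with $\eta\le1/\Lambda$, with probability at least $1-\delta$,
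\[
\|w^*-w_L^*\|\le C\ell^3\left(\frac{n^{3/4}}{\lambda^{3/2}m^{1/4}}+\frac{n^2}{\lambda^{5/2}m^{1/2}}\right).
\]
The second term is at most the first when $m\ge n^5/\lambda^4$.
\end{corollary}

\section{Exact Limit and Lower Bounds}\label{sec:low}
In this section the data and the step size are fixed and $m\to\infty$. Put
\[
Q_m=\sqrt m\,\|w^*-w_L^*\|^2 .
\]
We set $Q_m=0$ if $w^*$ or $w_L^*$ does not exist, an event whose probability tends to zero. Statements about gradient flow hold for any measurable choice of solution.

Consider a neuron with sign $a$ whose preactivation on $x_i$ starts at $z/\sqrt m$, and whose other gates are frozen at $b=(b_l)_{l\ne i}$. For $\rho\in\R^n$ let $\bar r(k)=(I-\eta H)^k\rho$. The rescaled preactivation is modelled by
\begin{equation}\label{eq:rec}
u(0)=z,\qquad u(k+1)=u(k)+\eta a\Big(\ind\{u(k)\ge0\}\,\bar r_i(k)+\sum_{l\ne i}b_lG_{il}\bar r_l(k)\Big).
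\end{equation}
Define
\[
D_i(z,a,b)=\eta\sum_{k\ge0}\big(\ind\{u(k)\ge0\}-\ind\{z\ge0\}\big)\bar r_i(k),\qquad
\Gamma_\eta(\rho)=\frac1{\sqrt{2\pi}}\sum_{i=1}^n\E_i\int_\R D_i(z,a,b)^2\,dz .
\]
Under $\E_i$ and $\Prob_i$, the sign $a$ is uniform and $b_l=\ind\{x_l^\top g\ge0\}$, where $g$ is an independent standard Gaussian vector in $x_i^\perp$.

\begin{theorem}\label{th:limit}
For GD with $0<\eta\le1/\Lambda$, the function $\Gamma_\eta$ is finite and continuous, and
\[
Q_m-\Gamma_\eta(Y-f_0)\to0\quad\text{in probability}.
\]
Hence $Q_m$ converges in law to $\Gamma_\eta(Y-\xi)$, where $\xi$ is centered Gaussian with $\E\xi_i\xi_l=\E\sigma(z_{i1})\sigma(z_{l1})$. Moreover,
\begin{equation}\label{eq:pos}
\Gamma_\eta(\rho)\ge\frac{\eta}{4\sqrt{2\pi}}\sum_i|\rho_i|\,\big((H^{-1}\rho)_i-\eta\rho_i\big)^2 ,
\end{equation}
and the limit is almost surely positive if $\eta<1/\Lambda$.
\end{theorem}

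\noindent\textbf{Proof Idea:} About $\sqrt m$ neurons start within $O(m^{-1/2})$ of a boundary. Almost all of them are near only one boundary, follow \eqref{eq:rec}, and end at distance about $|D_i|/\sqrt m$ from their block of $w_L^*$. All the remaining neurons together contribute only $O(1/m)$ to the squared distance. For \eqref{eq:pos}, one step of \eqref{eq:rec} merges pairs of starting points on opposite sides of the boundary. They then move together, whereas the linearized model separates them again.

\begin{theorem}\label{th:flowlow}
Let $\pi_i=\Prob_i(b=0)$. For gradient flow,
\[
Q_m\ge\frac1{6\sqrt{2\pi}}\sum_i\pi_i\,\big|\big(H^{-1}(Y-f_0)\big)_i\big|^3-o_\Prob(1).
\]
For lifted inputs every $\pi_i$ is positive, so the sum converges in law to an almost surely positive variable.
\end{theorem}

The last result shows that the powers of $n$ and $\lambda$ in the leading term of Corollary~\ref{cor} are also optimal.

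\begin{theorem}\label{th:worst}
There are absolute constants $c,n_0>0$ with the following property. For every even $n\ge n_0$ and every $\lambda\in(0,1/500]$ there are $n$ lifted inputs with $\lambda_{\min}(H)=\lambda$, and labels $y_i\in\{\pm1\}$, such that
\[
\liminf_{m\to\infty}\ \Prob\left(\|w^*-w_L^*\|\ge c\,\frac{n^{3/4}}{\lambda^{3/2}m^{1/4}}\right)\ge0.9 .
\]
This holds for gradient flow and for GD with any $0<\eta\le1/\Lambda$.
\end{theorem}

\section{Conclusions}
At large width, the worst-case distance between the trained weights and the minimum norm solution is $n^{3/4}\lambda^{-3/2}m^{-1/4}$ up to logarithms. For GD, the leading term on each data set is given by the recursion \eqref{eq:rec}. We do not claim that the width condition \eqref{eq:width}, the logarithms or the $m^{-1/2}$ term are optimal. The example in Theorem~\ref{th:worst} has dimension of order $n$, so a better dependence on $n$ may be possible in fixed dimension.

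\appendix
\section{Proof of Theorems~\ref{th:flow} and~\ref{th:gd} and Corollary~\ref{cor}}\label{app:upper}
We treat the two algorithms together. For gradient flow set $\eta=0$ and let time run over $[0,\infty)$. For GD let time run over $\{0,\eta,2\eta,\dots\}$, write $w(k\eta)$ for the $k$th iterate, and let $\int_0^th$ mean $\eta\sum_{t'<t}h(t')$. With $J=J[\chi]$ and $\tilde J=J[\tilde\chi]$,
\begin{equation}\label{eq:dyn}
w(t)=w(0)+\int_0^tJr,\qquad r(t)=r(0)-\int_0^t\tilde J^\top Jr .
\end{equation}
For GD, $\tilde\chi_{ij}(t)$ is the average of $\ind\{x_i^\top\cdot\ge0\}$ over the segment from $w_j(t)$ to $w_j(t+\eta)$. For the flow, $\tilde\chi=\chi$. This is valid because the derivative of an absolutely continuous function vanishes almost everywhere on its zero set.

Let $U(t)=(I-\eta H_0)^{t/\eta}$ for GD and $U(t)=e^{-tH_0}$ for the flow. The linearized trajectory is $r_L(t)=U(t)r(0)$ and $w_L(t)=w(0)+\int_0^tJ_0r_L$. With $E=J-J_0$ and $\tilde E=\tilde J-J_0$, variation of constants gives
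\begin{equation}\label{eq:duh}
r(t)-r_L(t)=-\int_0^tU(t-t'-\eta)\big[(\tilde J^\top J-H_0)r\big](t')\,dt',\qquad \tilde J^\top J-H_0=J_0^\top E+\tilde E^\top J .
\end{equation}

Suppose that $\frac12H\preceq H_0\preceq\frac32H$. Each eigenvalue $\mu$ of $H_0$ then has $\mu\ge\lambda/2$ and $\eta\mu\le3/2$. Therefore $|1-\eta\mu|\le\min(1-\eta\mu/3,\,1-\eta\lambda/2)$. Since $w_L(t)-w_L^*=-J_0H_0^{-1}U(t)r(0)$,
\begin{equation}\label{eq:lin}
\|w_L(t)-w_L^*\|\le\|U(t)\|\,\|w(0)-w_L^*\|,
\end{equation}
and $\|U(t)\|$ is at most the decay factor in the corresponding theorem. Also, for $q\in\{0,\frac12,1\}$,
\[
\|H_0^qU(t)\|\le\max_\mu\mu^qe^{-\mu t/3}\le C\min(\Lambda,1/t)^qe^{-\lambda t/12}.
\]
The right side is decreasing in $t$, so its discrete integral exceeds its Lebesgue integral by at most $C\eta\Lambda^q\le C\lambda^{q-1}$. Thus there is an absolute constant $K\ge1$ such that
\begin{equation}\label{eq:smooth}
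\int_0^\infty\|U\|\le\frac K\lambda,\qquad\int_0^\infty\|H_0^{1/2}U\|\le\frac K{\sqrt\lambda},\qquad\int_0^\infty\|H_0U\|\le K\ell .
\end{equation}
We fix the deterministic quantities
\[
A=\frac{4KB}{\sqrt\lambda},\qquad R=\frac{4\sqrt\Lambda\,A}{\sqrt m},\qquad\tau=\frac{4\ell^2A}{\sqrt m},\qquad \zeta=\frac{\ell\,n\Lambda B^2}{\lambda^2m}.
\]
We also put $S_i=\{j:|z_{ij}|\le R\}$, $N_{ij}=\#\{l\notin\mathcal N_i:|z_{lj}|\le R\}$ and $\psi_{ij}=z_{ij}^{-2}\,\ind\{|z_{ij}|>\tau\}$.

\subsection{Probability conditions}
\begin{lemma}\label{lem:prob}
Under \eqref{eq:width}, with probability at least $1-\delta$, the following hold for all $i$.
\begin{enumerate}
\item[(P1)] $\frac12H\preceq H_0\preceq\frac32H$.
\item[(P2)] $\#\{j:|z_{ij}|\le u\}\le Cmu$ for $u\in\{R,\tau\}$.
\item[(P3)] $\frac1m\sum_{j\in S_i}N_{ij}\le C\zeta$.
\item[(P4)] $\frac1m\sum_j\psi_{ij}\|F_v(w_j(0))\|^2\le\frac{C\ell^2}{\tau\lambda}\,v^\top Hv$ for all $v\in\R^n$.
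\item[(P5)] $\|f_0\|^2\le Cn\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use two consequences of the matrix Chernoff inequality \cite[Theorem 1.1]{tropp}. Let $Z_j$ be independent positive semidefinite matrices of size at most $n$, with $\|Z_j\|\le L$.
\begin{itemize}
\item If $\sum\E Z_j=I$, then $\Prob(\|\sum Z_j-I\|>\frac12)\le2ne^{-1/(10L)}$.
\item If $\|\sum\E Z_j\|\le\mu$, then $\Prob(\|\sum Z_j\|\ge u)\le ne^{-u/L}$ for $u\ge e^2\mu$.
\end{itemize}
By the second, $\|\sum Z_j\|\le C(\mu+\ell L)$ outside an event of probability $\delta/(10n)$.

For (P1), apply the first statement to the $m$ summands of $H^{-1/2}H_0H^{-1/2}$. By Lemma~\ref{lem:trace}(a) we may take $L=4\Lambda/(\lambda m)$.

For (P2), take $\mu=mu$ and $L=1$, and note that $mu\ge\sqrt m\ge\ell$.

For (P3), if $l\notin\mathcal N_i$ then the joint density of $(z_{ij},z_{lj})$ is at most $3/(2\pi\lambda)$. So we may take $\mu=2nR^2/\lambda$ and $L=n/m$. Both are at most $C\zeta/\ell$.

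For (P4), let $Z_j$ be the matrix of the quadratic form $v\mapsto\frac1m\psi_{ij}\|F_{H^{-1/2}v}(w_j(0))\|^2$. By Lemma~\ref{lem:trace}(c) we may take
\[
\mu=\frac{C\ell^2}\lambda\int_{|t|>\tau}\frac{dt}{t^2}=\frac{2C\ell^2}{\tau\lambda}.
\]
We may take $L=4\Lambda/(\tau^2\lambda m)$, which is at most $4/(\tau\lambda)$ because $\tau m\ge\sqrt m\ge\Lambda$.

For (P5), $\frac1m\sum_jz_{ij}^2\le2$ outside an event of probability $e^{-m/8}$. Conditionally on such a $w(0)$, Hoeffding's inequality for the signs gives $f(x_i,w(0))^2\le C\ell$ outside an event of probability $\delta/(10n)$. A union bound finishes the proof.
\end{proof}

\subsection{A deterministic bound}
\begin{lemma}\label{lem:det}
Assume (P1) and $\|w(0)-w_L^*\|\le B$. Assume also that $\|J[\theta]\|\le\epsilon_0:=\sqrt\lambda/(8K\ell)$ for every $\theta\in[-1,1]^{n\times m}$ with $\theta_{ij}=0$ whenever $j\notin S_i$. Then
\begin{equation}\label{eq:int}
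\int_0^\infty\|r\|\le A,\qquad\int_0^\infty\|H_0^{1/2}r\|\le4K\ell B,\qquad\sup_{j,t}\|w_j(t)-w_j(0)\|\le R,
\end{equation}
and $w(t)$ converges to a point of zero loss. Moreover, with $\epsilon=\sup_t\max(\|E(t)\|,\|\tilde E(t)\|)$,
\begin{equation}\label{eq:dist}
\sup_t\|w(t)-w_L(t)\|\le C\ell A\,\epsilon .
\end{equation}
\end{lemma}
\begin{proof}
Let $I_0(T)=\int_0^T\|r\|$ and $I_1(T)=\int_0^T\|H_0^{1/2}r\|$. Suppose that $I_0(t)\le2A$ for all $t<T$. For these $t$,
\[
\|w_j(t)-w_j(0)\|\le2A\|X\|/\sqrt m\le R .
\]
So for $j\notin S_i$, the preactivation $x_i^\top w_j(t)$ keeps its strict sign. Hence $\|E(t')\|\le\epsilon_0$ and $\|\tilde E(t')\|\le\epsilon_0$ whenever $t'+\eta<T$. These are the only times $t'$ that enter \eqref{eq:duh} for $t<T$. At these times $\|Jr\|\le\|H_0^{1/2}r\|+\epsilon_0\|r\|\le2\|H_0^{1/2}r\|$.

We have $\|H_0^{-1/2}r(0)\|=\|w(0)-w_L^*\|\le B$ and $\|H_0^qUJ_0^\top\|=\|H_0^{q+1/2}U\|$. Integrating \eqref{eq:duh} and using \eqref{eq:smooth}, we find at time $T$
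\[
I_0\le K\Big(\frac B{\sqrt\lambda}+\frac{\epsilon_0I_0}{\sqrt\lambda}+\frac{2\epsilon_0I_1}\lambda\Big),\qquad
I_1\le K\Big(\ell B+\ell\epsilon_0I_0+\frac{2\epsilon_0I_1}{\sqrt\lambda}\Big).
\]
Therefore $\Theta=\sqrt\lambda I_0+I_1/\ell$ satisfies
\[
\Theta\le2KB+\frac{4K\ell\epsilon_0}{\sqrt\lambda}\Theta=2KB+\frac\Theta2 .
\]
So $I_0(T)\le A$ and $I_1(T)\le4K\ell B$. By induction on $T$ for GD, and by continuity of $I_0$ for the flow, these bounds hold for all $T$. This proves \eqref{eq:int}.

Since $\int_0^\infty\|Jr\|<\infty$, the weights converge. The residual then converges too, and its limit is zero because it is integrable.

Finally, $w(t)-w_L(t)=\int_0^t[J_0(r-r_L)+Er]$. Using \eqref{eq:duh} and \eqref{eq:smooth} once more, its norm is at most $K(\ell\epsilon I_0+2\epsilon I_1/\sqrt\lambda)+\epsilon I_0\le4K\ell A\epsilon$.
\end{proof}

\subsection{Counting the gates that change}
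Assume (P1)--(P5) and $\|w(0)-w_L^*\|\le B$. Take any sets $\mathcal F_i\subseteq S_i$ and any $\theta\in[-1,1]^{n\times m}$ with $\theta_{ij}=0$ for $j\notin\mathcal F_i$. By Lemma~\ref{lem:trace}(b), for every $i$, column $j$ of $\theta$ has at most $2+N_{ij}$ nonzero entries. The Cauchy--Schwarz inequality gives
\[
\|J[\theta]v\|^2\le\frac1m\sum_j\Big(\sum_i|\theta_{ij}v_i|\Big)^2\le\frac1m\sum_iv_i^2\sum_{j\in\mathcal F_i}(2+N_{ij}).
\]
By (P3),
\begin{equation}\label{eq:op}
\|J[\theta]\|^2\le\frac2m\max_i|\mathcal F_i|+C\zeta .
\end{equation}

First take $\mathcal F_i=S_i$. By (P2) and \eqref{eq:width}, the right side of \eqref{eq:op} is at most $C(R+\zeta)\le C\lambda/(\sqrt{C_1}\,\ell^2)$. This is at most $\epsilon_0^2$ when $C_1$ is large, so Lemma~\ref{lem:det} applies.

Now let $\mathcal F_i$ be the set of $j$ such that $z_{ij}\cdot x_i^\top w_j(t)\le0$ at some time $t$. By \eqref{eq:int}, $\mathcal F_i\subseteq S_i$. For $j\notin\mathcal F_i$ we have $\chi_{ij}=\tilde\chi_{ij}=s_{ij}$ at all times, so \eqref{eq:op} bounds $\epsilon^2$.

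At most $Cm\zeta$ elements of $\mathcal F_i$ have $N_{ij}\ge1$, and at most $Cm\tau$ have $|z_{ij}|\le\tau$. Let $j$ be any other element, and put $V_j=\int_0^\infty\|F_{r(t)}(w_j(0))\|\,dt$. By \eqref{eq:dyn},
\[
\sqrt m\,\big(w_j(t)-w_j(0)\big)=a_j\int_0^t\Big[F_r(w_j(0))+\sum_l(\chi_{lj}-s_{lj})r_lx_l\Big].
\]
Since $N_{ij}=0$, only indices $l\in\mathcal N_i$ contribute to the sum. Hence $\sqrt m|z_{ij}|\le V_j+2A$. Since $\sqrt m|z_{ij}|>4A$, it follows that $4\psi_{ij}V_j^2/m\ge1$.

Condition (P4) holds for all $v$ at once, so it applies to $v=r(t)$. By Minkowski's inequality, (P4), (P1) and \eqref{eq:int}, the number of such $j$ is at most
\[
\frac4m\sum_j\psi_{ij}V_j^2\le4\left(\int_0^\infty\Big(\frac1m\sum_j\psi_{ij}\|F_{r(t)}(w_j(0))\|^2\Big)^{1/2}dt\right)^{2}\le\frac{C\ell^4B^2}{\tau\lambda}\le C\ell^2A\sqrt m .
\]

\subsection{Putting it all together}
The three counts and \eqref{eq:op} give $\epsilon^2\le C(\ell^2A/\sqrt m+\zeta)$. By \eqref{eq:dist},
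\[
\sup_t\|w(t)-w_L(t)\|\le C\ell^2A^{3/2}m^{-1/4}+C\ell A\sqrt\zeta\le C\Delta_m(B).
\]
Together with \eqref{eq:lin}, this proves both theorems.

If $|y_i|\le1$, then (P1) and (P5) give $\|w(0)-w_L^*\|^2\le2\|Y-f_0\|^2/\lambda\le Cn\ell/\lambda$. Corollary~\ref{cor} follows on taking $B^2=Cn\ell/\lambda$ and using $\Lambda\le n$. \qed

\section{Proof of Lemma~\ref{lem:trace}}
The two-point test vector in (b) and the use of Gershgorin's theorem for entrywise powers of $G$ follow the eigenvalue estimates of \cite[Lemma 1]{ss}. The dyadic decomposition in (c) is modelled on the classical proof of trace theorems for Besov spaces.

Let $h_k$ be the orthonormal Hermite polynomials, and write $\ind\{z\ge0\}=\sum_k\mu_kh_k(z)$ in $L^2(\gamma)$. The Gaussian orthant formula gives $\sum_k\mu_k^2\varrho^k=\frac14+\frac1{2\pi}\arcsin\varrho$. Hence $\mu_0^2=\frac14$ and $\mu_k^2\le Ck^{-3/2}$ for $k\ge1$, so
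\begin{equation}\label{eq:tail}
\sum_{k\ge N}\mu_k^2\le CN^{-1/2}\qquad(N\ge1).
\end{equation}
The polynomials $F_{v,k}(g)=\mu_k\sum_lv_lh_k(x_l^\top g)x_l$ are mutually orthogonal. They satisfy $\E\|F_{v,k}\|^2=\mu_k^2\,v^\top G^{\odot(k+1)}v$, where $\odot$ denotes the entrywise power. These terms sum to $v^\top Hv$.

\medskip\noindent(a) The term $k=0$ gives $H\succeq G/4$.

\medskip\noindent(b) If two distinct inputs $x_i,x_l$ make an angle $\varphi$, testing $H$ on $e_i-e_l$ gives
\[
\lambda\le H_{ii}-H_{il}=\frac{1-\cos\varphi}2+\frac{\varphi\cos\varphi}{2\pi}\le\varphi .
\]
If $l\in\mathcal N_i$, then $x_l$ is within angle $\arcsin(\lambda/3)<\lambda/2$ of $x_i$ or of $-x_i$. Each of these two caps contains at most one input.

\medskip\noindent(c) Fix $i$ and $t$. Define a seminorm by $\|P\|_*^2=\gamma(t)\,\E\|P(tx_i+g^\perp)\|^2$, where $g^\perp$ is standard Gaussian in $x_i^\perp$.

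\emph{Polynomials.} For $0\le\varrho<1$, Mehler's formula gives
\[
\sum_k\varrho^kh_k(t)^2=(1-\varrho^2)^{-1/2}e^{\varrho t^2/(1+\varrho)}\le(1-\varrho)^{-1/2}e^{t^2/2}.
\]
Take $\varrho=1-1/(2N)$, so that $\varrho^k\ge\frac12$ for $k<N$. Then $\gamma(t)\sum_{k<N}h_k(t)^2\le2\sqrt N$. A scalar or vector polynomial $P$ of degree less than $N$ can be written as $\sum_{k<N}h_k(x_i^\top g)P_k(g^\perp)$, with $\E\|P\|^2=\sum_k\E\|P_k\|^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:poly}
\|P\|_*^2\le2\sqrt N\;\E\|P\|^2 .
\end{equation}
Let $N_0$ and $N_1$ be the smallest powers of two exceeding $18\lambda^{-2}\log n$ and $18\lambda^{-2}n^2$ respectively. Put $T(z)=\ind\{z\ge0\}-\sum_{k<N_1}\mu_kh_k(z)$. At every point $g$,
\[
F_v(g)=\sum_{k<N_0}F_{v,k}(g)+\sum_{N_0\le k<N_1}F_{v,k}(g)+\sum_lv_lT(x_l^\top g)x_l .
\]

\emph{Low degrees.} By \eqref{eq:poly}, the first sum has squared seminorm at most $2\sqrt{N_0}\,v^\top Hv\le C\sqrt{\log n}\;v^\top Hv/\lambda$.

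\emph{Middle degrees.} If $k\ge N_0$ and $l'\notin\mathcal N_l$, then $|G_{ll'}|^{k+1}\le e^{-k\lambda^2/18}\le1/n$. By (b) and Gershgorin's theorem, $G^{\odot(k+1)}\preceq3I$. By \eqref{eq:poly} and \eqref{eq:tail}, each dyadic block $N\le k<2N$ has squared seminorm at most $2\sqrt{2N}\cdot3\|v\|^2\cdot CN^{-1/2}\le C\|v\|^2$. There are at most $C\log(n/\lambda)$ blocks, so the second sum has seminorm at most $C\log(n/\lambda)\|v\|$.

\emph{Remainder.} If $l\notin\mathcal N_i$, the joint density of $(x_i^\top g,x_l^\top g)$ at $(t,z)$ is at most $C\gamma(z)/\lambda$. Hence
\[
\|T(x_l^\top\cdot)\|_*^2\le\frac C\lambda\int T^2\gamma\le\frac C{\lambda\sqrt{N_1}}\le\frac Cn .
\]
These indices contribute at most $C\sum_l|v_l|/\sqrt n\le C\|v\|$ to the seminorm. If $l\in\mathcal N_i$, split $T$ into the indicator, the constant term and the dyadic blocks below $N_1$. Each piece has seminorm at most $C$; for the blocks this follows from \eqref{eq:poly} and \eqref{eq:tail}. These at most two indices therefore contribute at most $C\log(n/\lambda)\|v\|$.

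Since $\|v\|^2\le v^\top Hv/\lambda$, adding the three bounds proves (c). \qed

\section{Proof of Theorems~\ref{th:limit} and~\ref{th:flowlow}}
\subsection{The scalar problem}
We keep the time conventions of Appendix~\ref{app:upper}. Let $\beta$ be an integrable $\R^n$-valued function of time, continuous if $\eta=0$. A \emph{gate path} for $(i,z,a,b)$ driven by $\beta$ is a pair $(u,\chi)$ with
\[
u(t)=z+a\int_0^t\Big(\chi\beta_i+\sum_{l\ne i}b_lG_{il}\beta_l\Big),\qquad\chi(t)\in\partial\sigma(u(t))\ \text{ for almost every }t.
\]
Gate paths exist, by recursion for $\eta>0$ and by \cite{filippov} for $\eta=0$. The \emph{defect} of a path is $D=\int_0^\infty(\chi-\ind\{z\ge0\})\beta_i$. Let $\underline D_i(z,a,b;\beta)$ and $\overline D_i(z,a,b;\beta)$ be the infimum and the supremum of $|D|$ over gate paths. Both are at most $\int\|\beta\|$, and both vanish when $|z|>\|X\|\int\|\beta\|$.

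We claim that $\underline D_i$ is lower semicontinuous and $\overline D_i$ is upper semicontinuous in $(z,\beta)\in(\R\setminus\{0\})\times L^1$. To see this, take gate paths $(u^{(k)},\chi^{(k)})$ with $z^{(k)}\to z\ne0$ and $\beta^{(k)}\to\beta$. Any subsequence has a further subsequence along which $\chi^{(k)}\to\chi$ weak-$*$ in $L^\infty$. Then $u^{(k)}$ converges pointwise to the function $u$ determined by $z$, $\beta$ and $\chi$. At any time with $u(t)\ne0$, the gates $\chi^{(k)}(t)$ eventually equal $\ind\{u(t)>0\}$. So $(u,\chi)$ is a gate path, and the defects converge to its defect. This proves the claim.

For $\rho\in\R^n$ let $\bar r(t)$ be $(I-\eta H)^{t/\eta}\rho$ for GD and $e^{-tH}\rho$ for the flow. Then $\int_0^\infty\bar r=H^{-1}\rho$. Define $\underline\Gamma(\rho)$ and $\overline\Gamma(\rho)$ by the formula for $\Gamma_\eta$, with $\underline D_i(\cdot\,;\bar r)$ and $\overline D_i(\cdot\,;\bar r)$ in place of $D_i$.

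\subsection{Reduction to the scalar problem}
\begin{lemma}\label{lem:red}
Let $0\le\eta\le1/\Lambda$ and $\delta'>0$. Let $\mathcal K\subset\R^n$ be compact and let $\Psi$ be continuous on $\mathcal K$.
\begin{itemize}
\item If $\Psi\le\underline\Gamma$ on $\mathcal K$, then $\Prob\big(r(0)\in\mathcal K,\ Q_m<\Psi(r(0))-\delta'\big)\to0$.
\item If $\Psi\ge\overline\Gamma$ on $\mathcal K$, then $\Prob\big(r(0)\in\mathcal K,\ Q_m>\Psi(r(0))+\delta'\big)\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
In this proof, constants in $O(\cdot)$ may depend on the data and on $\mathcal K$. Fix $\delta=1/2$, and fix $B\ge1$ with $B^2\ge2\max_{\mathcal K}\|\rho\|^2/\lambda$. Define $A$, $R$ and $S_i$ as in Appendix~\ref{app:upper}. The number $M=\sqrt mR$ does not depend on $m$.

\emph{Step 1: the initialization.} Let $\nu_{i,m}$ be the measure that puts mass $m^{-1/2}$ at $(\sqrt mz_{ij},a_j,(s_{lj})_{l\ne i})$ for each $j\in S_i$. Let $\nu_i$ be the product of $(2\pi)^{-1/2}dz$ on $[-M,M]$ with $\Prob_i$. For an interval $I\subseteq[-M,M]$,
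\[
\E\,\nu_{i,m}(I\times\{(a,b)\})=\frac12\int_I\gamma\Big(\frac z{\sqrt m}\Big)\,\Prob\Big((s_{l1})_{l\ne i}=b\;\Big|\;z_{i1}=\frac z{\sqrt m}\Big)\,dz .
\]
This tends to $\nu_i(I\times\{(a,b)\})$ because no two inputs are parallel. The variance is $O(m^{-1/2})$. Call a neuron \emph{multiple} if it belongs to two of the sets $S_i$. The expected number of multiple neurons is $O(1)$.

Realize all widths on one probability space. By these estimates and a diagonal argument over rational intervals, every sequence of widths has a subsequence along which, almost surely,
\begin{equation}\label{eq:as}
H_0\to H,\qquad\nu_{i,m}\to\nu_i\text{ weakly for all }i,\qquad\#\{\text{multiple neurons}\}=o(\sqrt m).
\end{equation}
We will show that along any sequence of initializations satisfying \eqref{eq:as}, with $r(0)\in\mathcal K$ and $r(0)\to\rho$,
\begin{equation}\label{eq:sandwich}
\underline\Gamma(\rho)\le\liminf Q_m\le\limsup Q_m\le\overline\Gamma(\rho).
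\end{equation}
This suffices. By compactness of $\mathcal K$ and continuity of $\Psi$, it implies that the event in the lemma almost surely occurs only finitely often along the subsequence. Its probability therefore tends to zero along the subsequence, and hence along all widths.

\emph{Step 2: the residual.} By \eqref{eq:as}, $|S_i|=O(\sqrt m)$. The arrays $\theta$ in Lemma~\ref{lem:det} satisfy $\|J[\theta]\|^2\le\sum_i|S_i|/m\to0$, so that lemma applies for large $m$. Entry $(i,l)$ of $\tilde J^\top J-H_0$ is then at most $(|S_i|+|S_l|)/m$ in absolute value. By \eqref{eq:duh}, \eqref{eq:smooth} and \eqref{eq:int},
\[
\int_0^\infty\|r-r_L\|=O(m^{-1/2}).
\]
Also $r_L\to\bar r$ in $L^1$, by dominated convergence with the bound $\|U(t)\|\le e^{-\lambda t/2}$. Hence $r\to\bar r$ in $L^1$ and $\int\|\bar r\|\le A$. In particular, for both $r$ and $\bar r$, all defects are at most $A$ in absolute value and vanish for $|z|\ge M$.

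\emph{Step 3: the weights.} Let $D_{ij}=\int_0^\infty(\chi_{ij}-s_{ij})r_i$, which vanishes for $j\notin S_i$. By \eqref{eq:dyn},
\[
w^*-w_L^*=J_0\int_0^\infty(r-r_L)+\Big(\frac{a_j}{\sqrt m}\sum_iD_{ij}x_i\Big)_{j\le m}.
\]
The first term has norm $O(m^{-1/2})$ and the second has norm $O(m^{-1/4})$. Therefore
\[
Q_m=\frac1{\sqrt m}\sum_j\Big\|\sum_iD_{ij}x_i\Big\|^2+o(1).
\]
Multiple neurons contribute $o(1)$. If $j\in S_i$ is not multiple, its term equals $D_{ij}^2$. Moreover, $(\sqrt m\,x_i^\top w_j(t),\chi_{ij}(t))$ is then a gate path driven by $r$, with defect $D_{ij}$. Thus
\[
\sum_i\int\underline D_i(\cdot\,;r)^2\,d\nu_{i,m}-o(1)\le Q_m\le\sum_i\int\overline D_i(\cdot\,;r)^2\,d\nu_{i,m}+o(1).
\]
The total mass of $\nu_{i,m}$ converges to that of $\nu_i$. Apply Skorokhod's representation theorem to the normalized measures. Since $\nu_i(z=0)=0$, semicontinuity and Fatou's lemma for bounded functions give \eqref{eq:sandwich}.
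\end{proof}

\subsection{Proof of Theorem~\ref{th:limit}}
Let $\eta>0$ and fix $i,a,b,\rho$. Up to and including the first time at which $u(t)=0$, the value $u(t)-z$ lies in a countable set that does not depend on $z$. So for all but countably many $z$, the gate path never hits zero, is unique, and is given by \eqref{eq:rec}. Hence $\underline\Gamma=\overline\Gamma=\Gamma_\eta<\infty$.

The map $\rho\mapsto\bar r$ is continuous into $L^1$. Semicontinuity and dominated convergence then show that $\Gamma_\eta$ is continuous. By the central limit theorem $f_0$ converges in law to $\xi$, so $r(0)$ is tight. Lemma~\ref{lem:red}, with $\Psi=\Gamma_\eta$ and $\mathcal K$ an arbitrarily large ball, gives both convergence statements.

To prove \eqref{eq:pos}, let $\alpha=H^{-1}\rho$. Fix $i$ with $\rho_i\ne0$, fix any $b$, and take $a=-\operatorname{sign}\rho_i$. Pair each $z\in(-\eta|\rho_i|,0)$ with $z'=z+\eta|\rho_i|>0$. By \eqref{eq:rec}, the paths from $z$ and $z'$ coincide after one step, and hence at all later steps. Therefore
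\[
D_i(z,a,b)-D_i(z',a,b)=\int_\eta^\infty\bar r_i=\alpha_i-\eta\rho_i .
\]
So $D_i(z,a,b)^2+D_i(z',a,b)^2\ge\frac12(\alpha_i-\eta\rho_i)^2$. Integrating over $z$, and noting that this value of $a$ has probability $\frac12$, gives \eqref{eq:pos}.

If $\eta<1/\Lambda$ and $\rho\ne0$, then $\sum_i\rho_i(\alpha_i-\eta\rho_i)=\rho^\top(H^{-1}-\eta I)\rho>0$. So some term of \eqref{eq:pos} is positive. Finally, $Y-\xi\ne0$ almost surely, since $\E\xi_1^2=\frac12$. \qed

\subsection{Proof of Theorem~\ref{th:flowlow}}
Let $\eta=0$ and $\alpha=H^{-1}\rho$. For $i$ with $\alpha_i\neq0$, take $b=0$, $a=-\operatorname{sign}\alpha_i$ and $0<z<|\alpha_i|$. A gate path has zero velocity wherever $u<0$, so it never becomes negative. Hence
\[
0\le u(\infty)=z-|\alpha_i|+aD,
\]
which gives $|D|\ge|\alpha_i|-z$. Integrating over $z$,
\[
\underline\Gamma(\rho)\ge\frac1{\sqrt{2\pi}}\sum_i\frac{\pi_i}2\cdot\frac{|\alpha_i|^3}3 .
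\]
The right side is continuous in $\rho$, so Lemma~\ref{lem:red} and the tightness of $r(0)$ give the stated bound.

For lifted inputs, write $x_l=(\hat x_l,1)/\sqrt{d+1}$ with distinct $\hat x_l$ of norm $\sqrt d$. The vector $(\hat x_i,-d)$ lies in $x_i^\perp$ and has negative inner product with every other $x_l$. The same holds on a neighbourhood of it in $x_i^\perp$, so $\pi_i>0$. The last claim follows because $Y-\xi\neq0$ almost surely. \qed

\section{Proof of Theorem~\ref{th:worst}}
\emph{The data.} Let $x_i=\sqrt\varrho\,e_0+\sqrt{1-\varrho}\,e_i\in\R^{n+1}$ and $y_i=(-1)^i$. Choose $\varrho\in(0,1)$ with $\varrho(\pi-\arccos\varrho)/(2\pi)=\frac12-\lambda$. Then
\[
H=\lambda I+(\tfrac12-\lambda)\one\one^\top,\qquad\Lambda\ge n/3,\qquad1-\varrho\le2\lambda .
\]
The quantities $H$, $\underline\Gamma$ and the law of $f_0$ depend on the inputs only through $G$. The same $G$ is obtained by lifting the points $\sqrt d(\sqrt{1-t}\,e_0+\sqrt t\,e_i)$, with $d=n+1$ and $t=(1-\varrho)(d+1)/d$. So we may compute with the $x_i$ above.

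\emph{The initial residual.} Write $\rho=v+\bar\rho\one$ with $v\perp\one$, and let
\[
\mathcal K=\{\rho:|\bar\rho|\le4,\ \|v-Y\|\le\sqrt n/4\}.
\]
We have $\E f(x_i,w(0))^2=\frac12$ and $\E(f(x_i,w(0))-f(x_l,w(0)))^2\le2(1-\varrho)$. For $\rho=Y-f_0$ this gives $\E\bar\rho^2\le\frac12$ and $\E\|v-Y\|^2\le2\lambda n$. By Markov's inequality,
\[
\Prob(r(0)\in\mathcal K)\ge1-\tfrac1{32}-32\lambda\ge0.9 .
\]
By Lemma~\ref{lem:red} with a constant $\Psi$, it remains to show that $\underline\Gamma\ge c\,n^{3/2}/\lambda^3$ on $\mathcal K$.

Fix $\rho\in\mathcal K$. At least $3n/4$ indices satisfy $\frac12\le|v_i|\le\frac32$. Fix such an index $i$. Then $\varsigma^2:=\sum_{l\ne i}v_l^2\ge n/9$.

\emph{The drift from the other inputs.} Let $Z=\sum_{l\ne i}b_lv_l$. For $g$ standard Gaussian in $x_i^\perp$, the coordinate $g_0$ has variance $1-\varrho$. The coordinates $g_l$ with $l\ne0,i$ are standard normal, and independent of each other and of $g_0$. Given $g_0$, the $b_l$ are therefore independent Bernoulli variables with mean $q=\Phi(g_0\sqrt{\varrho/(1-\varrho)})$, where $\Phi$ is the normal distribution function. The argument of $\Phi$ has variance $\varrho\le1$. So with probability at least $\frac12$ it lies in $[-1,1]$, and then $2q(1-q)\ge\frac14$.

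Condition on such a $g_0$, and let $Z'$ be a conditionally independent copy of $Z$. Then $\E(Z-Z')^2\ge\varsigma^2/4$ and $\E(Z-Z')^4\le3\varsigma^4$. The Paley--Zygmund inequality gives $\Prob(|Z-Z'|\ge\varsigma/4)\ge1/100$, so $\Prob(|Z|\ge\varsigma/8)\ge1/200$. Removing the conditioning,
\begin{equation}\label{eq:anti}
\Prob_i\big(aZ\ge\sqrt n/24\big)\ge1/800 .
\end{equation}

\emph{The defect.} We have $\bar r(t)=\omega(t)v+\tilde\omega(t)\bar\rho\one$. Here $\omega(t)$ is $(1-\eta\lambda)^{t/\eta}$ for GD and $e^{-\lambda t}$ for the flow, and $\tilde\omega$ is defined in the same way with $\Lambda$ in place of $\lambda$. Both are nonnegative, with $\int_t^\infty\omega=\omega(t)/\lambda$ and $\int_0^\infty\tilde\omega=1/\Lambda$. Every gate path satisfies
\[
\Big|u(t)-z-a\varrho Z\,\frac{1-\omega(t)}\lambda\Big|\le\frac{|v_i|}\lambda+\frac{n|\bar\rho|}\Lambda\le\frac3{2\lambda}+12\le\frac2\lambda .
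\]
Let $t_1$ be the first time at which $\omega\le\frac12$. Then $\omega(t_1)\ge\frac14$, because $\eta\lambda\le\frac12$. Suppose that $aZ\ge\sqrt n/24$ and $-\sqrt n/(200\lambda)<z<0$. Since $\varrho\ge\frac12$, for all $t\ge t_1$ we have
\[
u(t)\ge\frac1\lambda\Big(\frac{\sqrt n}{96}-\frac{\sqrt n}{200}-2\Big)>0,
\]
provided $n_0$ is large. So $\chi=1$ from time $t_1$ on, and
\[
|D|=\Big|v_i\int_0^\infty\chi\omega+\bar\rho\int_0^\infty\chi\tilde\omega\Big|\ge\frac1{8\lambda}-\frac{12}n\ge\frac1{10\lambda}.
\]
Integrating over these $z$, using \eqref{eq:anti} and summing over the admissible $i$, we obtain
\[
\underline\Gamma(\rho)\ge\frac1{\sqrt{2\pi}}\cdot\frac{3n}4\cdot\frac1{800}\cdot\frac{\sqrt n}{200\lambda}\cdot\frac1{100\lambda^2}=c\,\frac{n^{3/2}}{\lambda^3}.
\]
This completes the proof. \qed

\end{document}
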